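# Spatially Adaptive Estimation on Unknown Convex Neighborhoods in the Plane: Two Rotations Determine the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pointwise adaptive denoising tries to average over a large neighborhood of a pixel on which the image is constant. We ask how many of its pixels can be used when its shape is unknown, and we answer for convex neighborhoods $U$ on the planar grid. Rotate $U$ about the pixel by a half turn and by a quarter turn, and let $\nu(U)$ be the smaller of the numbers of pixels that $U$ shares with these two copies. Consider $n$ independent observations from a one-parameter exponential family with a compact parameter interval, and fix $\alpha\le1/8$. A single estimate, built from fitted local likelihood intervals on sectors, has squared Hellinger error $O(\{\log(1/\alpha)+\log\log_2(2n/\nu(U))\}/\nu(U))$ with probability at least $1-\alpha$, whatever $U$ is. For errors below a constant that depends on the model, this bound is minimax up to absolute constants on every class $\{\nu(U)\ge s\}$, and its first term is necessary even if $U$ is known up to the four rotations of the grid. The proof shows that two planar convex sets containing the origin share at least $c\min\{\nu(U),\nu(V)\}$ lattice points. This inequality fails for star-shaped sets and in three dimensions.**

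***Index Terms*—Adaptive neighborhood, anisotropic image denoising, exponential family, fitted local likelihood (FLL), lattice points, minimax lower bound, oracle inequality.**

## I. Introduction

Pointwise adaptive smoothing is well understood when the candidate windows are nested. Lepski's method [1], [2] and the intersection of confidence intervals rule [3] perform, up to a logarithmic factor, like the average over the largest window on which the signal is nearly constant. Katkovnik and Spokoiny [4] established this for exponential families by means of the fitted local likelihood (FLL). For images they picture an ideal star-shaped neighborhood of each pixel, approximate it by sectors of adaptive length, and measure the accuracy of a window by its number of pixels. Their theory covers one sector at a time.

This picture raises a question that precedes the analysis of any algorithm. *If the shape of the ideal neighborhood is unknown, what number takes the place of its pixel count?* The count itself cannot be right. Two large neighborhoods may share very few pixels, and only the shared pixels tell which of the two the point of estimation belongs to.

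We answer the question for convex neighborhoods in the plane. Put the point of estimation at the origin, let $N(A)$ be the number of lattice points in $A$, and let $R$ be the rotation by $\pi/2$. The answer is

$$\nu(U)=\min\{N(U\cap(-U)),\;N(U\cap RU)\}.\tag{1}$$

A two-point argument shows that no estimate can use more than $\nu(U)$ pixels if it has to work on $U$, $-U$ and $RU$. The main result is a converse: one estimate uses about $\nu(U)$ pixels for all convex $U$ (Theorem 4). At a fixed confidence level, its squared error carries only an additional factor of order $1+\log\log_2(2n/\nu(U))$, where $n$ is the number of pixels in the image. For small errors this factor is necessary on each class $\{\nu(U)\ge s\}$, even when $s$ is known (Theorem 5).

The closest earlier work is that of Polzehl and Spokoiny [5]. For piecewise constant images with smooth edges, they bound the error at a pixel in terms of its distance to the boundary and the smoothness and orientation of that boundary. We follow them in checking a candidate neighborhood on its subwindows. Zhang [6] gives pixelwise bounds for total variation denoising on axis-parallel rectangles, with a corner term that corresponds to the first entry of (1). The selection rule of Goldenshluger and Lepski [7] allows non-nested windows, but its bias term also involves the signal outside the window.

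On the general side, Cai and Low [8] showed that adaptation between two convex classes of signals is governed by a between-class modulus and may cost a power of $n$. Juditsky and Nemirovski [9] treat finite unions of such classes by a min–max of pairwise estimates, at the cost of the logarithm of the number of classes. Chatterjee [10] studies min–max formulas over intervals and subintervals in one dimension. Our estimate has this min–max form. In the present problem the general results leave the worst overlap of two neighborhoods undetermined, and their bound for a polynomial number of shapes contains $\log n$. What is new here, to our knowledge, is that (1) controls all overlaps, and that the overlaps can be found among few nested families of sectors, which gives the iterated logarithm. The set $U\cap(-U)$ is the classical Macbeath region [11].

Section II gives the model and two auxiliary results. Section III defines the estimate. Section IV evaluates (1) for edges, corners and stripes and makes a comparison with the fusing of sectorial estimates. The main theorems are proved in Section V.

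## II. Observations and Local Modeling

### A. Observations and Loss

Let $\mathbb D$ be the closed disc of radius $D\ge1$ centered at the origin. Its points in $\mathbb Z^2$ are the *pixels*, and $n=N(\mathbb D)$. At each pixel $x$ we observe, independently, $Y_x\sim P_{\theta(x)}$. The goal is to estimate $\theta(0)$.

The laws $P_\theta$ belong to a regular exponential family with densities $p(y,\theta)=p(y)\exp\{yC(\theta)-B(\theta)\}$, parametrized by the mean. Images and estimates take values in a compact interval $\Theta$ of positive length within the range of the mean. The Gaussian, Poisson and Bernoulli models are examples.

Write $\mathcal K(\theta,\theta')$ for the Kullback–Leibler divergence. The loss is the Hellinger distance $H$, given by

$$H^2(\theta,\theta')=\int\Big(\sqrt{p(\cdot,\theta)}-\sqrt{p(\cdot,\theta')}\Big)^2 .$$

We use the following standard facts. The function $H$ is a metric, and $H^2\le\min\{2,\mathcal K\}$. Both $H$ and $\mathcal K$ are continuous and increase strictly when either argument moves away from the other. The family is stochastically increasing in $\theta$.

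A level $0<\alpha\le1/8$ is fixed throughout. An estimate $\hat\theta$ has *accuracy $\epsilon$ on a set $U\ni0$* if

$$\mathbf P\{H(\hat\theta,\theta(0))>\epsilon\}\le\alpha$$

for every image that is constant on $U$. Nothing is assumed outside $U$.

### B. Local Likelihood Intervals

For a set $T$ containing at least one pixel, the local maximum-likelihood estimate $\tilde\theta_T$ is the point of $\Theta$ nearest to the average $\bar Y_T$. As in [4], put

$$\mathcal E_T(\mathfrak z)=\{\theta\in\Theta:\ N(T)\,\mathcal K(\tilde\theta_T,\theta)\le\mathfrak z\}.\tag{2}$$

This is a closed interval containing $\tilde\theta_T$, and its $H$-diameter is at most $2\sqrt{\mathfrak z/N(T)}$. We need the deviation bound of [12] in a form that is uniform over nested sets. The argument is the usual peeling step; see, e.g., [13].

*Theorem 1:* Let $T_1\subset\dots\subset T_l$ satisfy $m<N(T_j)\le2m$, and let $\theta(x)\in[a,b]\subset\Theta$ on $T_l$. For $\mathfrak z>0$, with probability at least $1-2e^{-\mathfrak z/2}$ every interval $\mathcal E_{T_j}(\mathfrak z)$ meets $[a,b]$.

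*Proof:* Suppose that $\mathcal E_{T_j}(\mathfrak z)$ lies above $b$. Then $\tilde\theta_{T_j}>b$ and $\mathcal K(\tilde\theta_{T_j},b)>\mathfrak z/(2m)$. Hence the equation $\mathcal K(y,b)=\mathfrak z/(2m)$ has a unique root $y>b$ in $\Theta$, and $\bar Y_{T_j}\ge\tilde\theta_{T_j}>y$.

Put $\Lambda_j=\prod_{x\in T_j}p(Y_x,y)/p(Y_x,b)$. Each factor increases with $Y_x$ and has mean one under $P_b$, so its mean under $P_{\theta(x)}$ is at most one. Thus $(\Lambda_j)$ is a nonnegative supermartingale with mean at most one. If $\bar Y_{T_j}>y$, then

$$\log\Lambda_j\ge N(T_j)\,\mathcal K(y,b)\ge\mathfrak z/2.$$

By the maximal inequality, this happens for some $j$ with probability at most $e^{-\mathfrak z/2}$. Intervals below $a$ are treated in the same way. ∎

### C. Neighborhoods and Lattice Counts

From now on a *neighborhood* is a compact convex set $U$ with $0\in U\subset\mathbb D$. The origin may lie on its boundary. We call $\nu(U)$ its *effective size*. Let $(u,v)$ be Cartesian coordinates whose axes are turned by $\pi/8$ relative to the grid. The following facts are classical in the geometry of numbers [14].

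*Lemma:*

(a) A disc of radius $\rho\ge1/2$ centered at the origin has at most $9\rho^2$ lattice points.

(b) A set containing the origin and some closed disc of radius $\rho$ has at least $\rho^2/2$ lattice points.

(c) If $M=-M$ is nonempty, compact and convex, then $N(M)\ge\operatorname{area}(M)/4$, and $N(M/k)\ge N(M)/(2k)^2$ for every integer $k\ge1$.

(d) A rectangle of area $A$ with sides parallel to the $(u,v)$ axes has at most $1+3A$ lattice points.

*Proof:* (a) The count is $1$ for $\rho<1$ and at most $(2\rho+1)^2$ otherwise.

(b) If $\sqrt2\rho<1$, the origin suffices. Otherwise an inscribed square has at least $\lfloor\sqrt2\rho\rfloor^2\ge\rho^2/2$ lattice points.

(c) By averaging, some translate of $M/2$ has at least $\operatorname{area}(M)/4$ lattice points. Their differences from one of them lie in $M$. Next, some residue class modulo $2k$ contains at least $N(M)/(2k)^2$ lattice points $z$ of $M$. If $z_0$ is one of them, the points $(z-z_0)/(2k)$ are lattice points of $M/k$.

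(d) A nonzero lattice vector $(i,j)$ has $|uv|=|(i+j)^2-2i^2|/\sqrt8>1/3$. So a rectangle of area at most $1/3$ has at most one lattice point. Cut the given rectangle into $\lfloor3A\rfloor+1$ equal ones. ∎

In particular, $D^2/2\le n\le9D^2$.

## III. Shape Adaptive Algorithm

### A. Fans

Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. For a closed arc $J$ of directions, possibly a single direction, let $|J|$ be its length and define the sector

$$S(J,\tau)=\{\rho\,e(\varphi):\ 0\le\rho\le\tau,\ \varphi\in J\}.$$

A *dyadic* number is one of the form $2^j$ with $j\in\mathbb Z$.

A *fan* is a quadruple $F=(\beta,\gamma,t,r)$. Here $\beta$ and $\gamma$ are directions of nonzero pixels with $\beta\le\gamma\le\beta+\pi/6$, and $t,r$ are dyadic numbers in $[2^{-5},D]$. Directions are taken modulo $2\pi$, so there are finitely many fans. The *core* of the fan is $I=[\beta,\gamma]$, its *span* is $[\beta,\gamma+\pi]$, and its *ribs* are the directions $\beta,\gamma,\beta+\pi,\gamma+\pi$.

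A sector $S(J,\tau)$ is a *window* of $F$ if:

1. $J$ lies in the span, $|J|\le\pi$, and an endpoint of $J$ is a rib;
2. $\tau$ is dyadic, $\tau\le t$, and $\tau|J|\le r$.

Thus the windows reach far along the ribs and become shorter as they open. The *weight* of the fan is

$$\omega(F)=\min\{N(S(I,t))/2,\ r^2/320\}.\tag{3}$$

Its two entries correspond to the half turn and the quarter turn in (1).

### B. Critical Values and the Estimate

For $0<s\le n$ define

$$\mathfrak z(s)=2\log(80/\alpha)+6\log\log_2(2n/s),\qquad d(s)=2\sqrt{\mathfrak z(s)/s}.\tag{4}$$

Both functions decrease strictly. Write $\mathcal E_T=\mathcal E_T(\mathfrak z(N(T)))$. This interval has $H$-diameter at most $d(N(T))$. The estimate is obtained as follows.

1. For each fan $F$, let $\ell_F$ be the largest left endpoint of the intervals $\mathcal E_T$ over the windows $T$ of $F$.
2. Let $\bar\theta_F$ be the largest $\theta\in\Theta$ with $H(\ell_F,\theta)\le d(\omega(F))$.
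3. Return

$$\hat\theta=\min_F\bar\theta_F.\tag{5}$$

There are $O(n^2\log^2n)$ fans, and the windows of each give $O(n\log n)$ distinct pixel sets. The estimate therefore needs polynomially many averages and one-dimensional root findings.

## IV. Application to Edges, Corners and Stripes

### A. Effective Size of a Rectangle

In the coordinates $(u,v)$, let $U=[-a_1,b_1]\times[-a_2,b_2]\subset\mathbb D$ with $0\le a_i\le b_i$, and put $b=\min\{b_1,b_2\}$. Then, up to absolute constants,

$$\nu(U)\asymp1+\min\{a_1a_2,\ b^2\}.\tag{6}$$

Indeed, $U\cap(-U)$ is a symmetric rectangle of area $4a_1a_2$, and

$$U\cap RU=[-\min\{a_1,b_2\},\min\{a_2,b_1\}]\times[-\min\{a_1,a_2\},b].$$

Both sides of the last rectangle lie between $\min\{\max\{a_1,a_2\},b\}$ and $2b$. Parts (b)–(d) of the Lemma now give (6). Table I lists three cases.

**TABLE I. Effective Size of Rectangles Inclined at $\pi/8$ to the Grid**

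| Position of the pixel | Area | Order of $\nu$ |
|---|---|---|
| On a midline of a square of side $L$, at distance $\delta$ from the nearest side | $L^2$ | $1+\delta L$ |
| In the same square, at distances $\delta_1,\delta_2$ from the sides forming the nearest corner | $L^2$ | $1+\delta_1\delta_2$ |
| At the center of an $L\times w$ stripe, $w\le L$ | $Lw$ | $1+w^2$ |

In the last case, extra length is of no use. The lower bound in (6) holds for every inclination, since it does not use part (d). Rational slopes can give more. For a square parallel to the grid with $L\ge1$, the first entry becomes $(1+\delta)L$.

### B. Comparison With Fused Sectorial Estimates

The estimate (21) of [4] selects one of several nested windows in each of $G$ directions, using the data in that direction. It divides the sum of the selected window totals by the sum of their sizes. We consider it without prefiltering of the scales, for Gaussian noise of unit variance.

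Suppose that all windows have at most $N_K$ pixels. Suppose also that the largest window in one direction has exactly $N_K$ pixels, of which $N_0\ge1$ lie in $U$, and that it is selected with probability at least $3/4$ on every constant image. Take the image equal to $0$ on $U$ and to $\mu=1/(2\sqrt{N_0})$ elsewhere. We claim that if $N_K\ge(64G)^2N_0$, then the error is at least $1/(8G\sqrt{N_0})$ with probability at least $1/4$.

By Pinsker's inequality, the law of the data in that direction is within total variation $1/4$ of its law under the constant image $\mu$. So the largest window is selected with probability at least $1/2$. In that case the signal contributes at least $\mu N_K/2$ to the numerator. By the inequalities of Doob and Markov, with probability at least $3/4$ the noise contributes at most $8G\sqrt{N_K}\le\mu N_K/4$ in absolute value, whichever windows are selected. The denominator is at most $GN_K$, and the claim follows.

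In the first case of Table I, a sector of opening at most $\pi/4$ that contains the perpendicular to the near side has $N_0=O(1+\delta^2)$. For fixed $G$ and long windows, fusing thus guarantees no more than the accuracy of $O(1+\delta^2)$ pixels. By Theorem 4 below, (5) attains that of $1+\delta L$ pixels, up to the iterated logarithm.

## V. Theoretical Study

We first show that any two fans have a large common window and that every neighborhood contains a fan of large weight. The oracle inequality follows from these two facts. We then prove the lower bounds.

### A. Geometry of Fans

*Theorem 2:* Any two fans $F$ and $F'$ have a common window $T$ with $N(T)\ge\min\{\omega(F),\omega(F')\}$.

*Proof:* Let $F=(\beta,\gamma,t,r)$ and $F'=(\beta',\gamma',t',r')$ with $t\le t'$, and let $I=[\beta,\gamma]$. We first find an arc $J$ with $|J|\le\pi$ that lies in both spans, joins a rib of $F$ to a rib of $F'$, and satisfies

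$$N(S(J,t))\ge N(S(I,t))/2.\tag{7}$$

The half circle $Q=[\beta',\beta'+\pi]$ lies in the span of $F'$, and both its ends are ribs of $F'$. Choose $\varphi\in[\beta,\beta+\pi)$ congruent to $\beta'$ modulo $\pi$. Then $Q$ is either $[\varphi,\varphi+\pi]$ or $[\varphi-\pi,\varphi]$. Note that opposite sectors have equally many lattice points.

If $\varphi\le\gamma$, one of the arcs $[\beta,\varphi]$ and $[\varphi,\gamma]$ satisfies (7). This arc and its opposite both lie in the span of $F$, and one of the two lies in $Q$. Take that one as $J$.

If $\varphi>\gamma$, take $J=[\varphi,\gamma+\pi]$ when $Q=[\varphi,\varphi+\pi]$, and $J=[\beta,\varphi]$ otherwise. This arc lies in $Q$ and in the span of $F$. It contains $I+\pi$ or $I$, so (7) holds.

Now put $r_0=\min\{r,r'\}$. If $t|J|\le r_0$, then $S(J,t)$ is a common window, and by (7) it has at least $\omega(F)$ pixels.

Otherwise let $\tau$ be the largest dyadic number with $\tau|J|\le r_0$. Then $\tau<t$, so $S(J,\tau)$ is a common window. Its inscribed disc has radius

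$$\frac{\tau\sin(|J|/2)}{1+\sin(|J|/2)}\ge\frac{\tau|J|}{2\pi}>\frac{r_0}{4\pi}.$$

By part (b) of the Lemma, the window has at least $r_0^2/(32\pi^2)\ge r_0^2/320\ge\min\{\omega(F),\omega(F')\}$ pixels. ∎

*Theorem 3:* For every neighborhood $U$ there is a fan $F$ with $\omega(F)\ge10^{-6}\nu(U)$ such that all pixels of its windows lie in $U$. Consequently, any two neighborhoods satisfy

$$N(U\cap V)\ge10^{-6}\min\{\nu(U),\nu(V)\}.\tag{8}$$

*Proof:* Write $\nu=\nu(U)$, and let $r$ be the dyadic number in $(\sqrt\nu/48,\sqrt\nu/24]$. Then $2^{-5}\le r\le D$ and $r^2/320\ge10^{-6}\nu$. If $\nu\le140^2$, the fan $(0,0,1/2,r)$ works, since its only pixel is the origin. Assume that $\nu>140^2$.

*1) Two vectors.* Put $M=U\cap(-U)$ and $M'=M/70$. By part (c) of the Lemma, $N(M')\ge\nu/140^2>1$. Let $\xi\ne0$ be a longest lattice vector in $M'$.

By part (a), a longest lattice vector in $U\cap RU$ has length at least $\sqrt\nu/3\ge8r$. This vector and its image under $R^{-1}$ are perpendicular, and both lie in $U$. One of them, say $q$, makes an angle of at least $\pi/4$ with the line through $\xi$. After replacing $\xi$ by $-\xi$ if necessary, we have

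$$q\in U,\qquad|q|\ge8r,\qquad\psi:=\arg q\in\arg\xi+[\pi/4,3\pi/4].$$

*2) The core.* Consider the set of lattice points

$$Z=4\xi+(M'\cap\mathbb Z^2)\subset5M'=M/14.$$

Their lengths lie in $[3|\xi|,5|\xi|]$. Their directions differ from $\arg\xi$ by at most $\arcsin(1/4)<\pi/12$. Let $I=[\beta,\gamma]$ be the smallest arc containing these directions. It contains $\arg\xi$, so

$$\psi-\gamma\in[\pi/6,3\pi/4],\qquad\beta+\pi-\psi\in[\pi/6,3\pi/4].\tag{9}$$

Let $t$ be the dyadic number in $[5|\xi|,10|\xi|)$. Then $Z\subset S(I,t)$, whence $N(S(I,t))/2\ge\nu/39200$. The points of $14Z\subset M$ have length at least $42|\xi|>4t$. Since $M$ is symmetric and convex,

$$\pm4t\,e(\beta),\ \pm4t\,e(\gamma)\in U.\tag{10}$$

In particular $t\le D$. So $F=(\beta,\gamma,t,r)$ is a fan of weight at least $10^{-6}\nu$.

*3) The windows lie in $U$.* Let $z=\rho\,e(\varphi)$ belong to a window, and let $\eta$ be the angular distance from $\varphi$ to the nearest rib. Then $\rho\le t$ and $\rho\eta\le r$.

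If $\varphi\in I$, then $z$ lies in the triangle with vertices $0$, $4t\,e(\beta)$ and $4t\,e(\gamma)$, because $4\cos(\pi/12)>1$. Hence $z\in U$ by (10). The case $\varphi\in I+\pi$ is the same.

If $\varphi\in[\gamma,\psi]$, then (9) gives $\eta\ge\min\{\varphi-\gamma,\pi/6\}\ge\frac12\sin(\varphi-\gamma)$ and $\sin(\psi-\gamma)\ge1/2$. Therefore $z=c_1e(\gamma)+c_2e(\psi)$ with

$$0\le c_1=\frac{\rho\sin(\psi-\varphi)}{\sin(\psi-\gamma)}\le2t,\qquad0\le c_2=\frac{\rho\sin(\varphi-\gamma)}{\sin(\psi-\gamma)}\le4r\le\frac{|q|}2.$$

So $z$ is a convex combination of $0$, $4t\,e(\gamma)$ and $q$, and it lies in $U$. The remaining case $\varphi\in[\psi,\beta+\pi]$ is symmetric, with $-4t\,e(\beta)$ in place of $4t\,e(\gamma)$.

Finally, Theorem 2 applied to the fans of $U$ and $V$ gives (8). ∎

### B. Oracle Result

For an arbitrary image, define the bias on a neighborhood and the logarithmic factor by

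$$\Delta(U)=\max_{x\in U\cap\mathbb Z^2}H(\theta(x),\theta(0)),\qquad\lambda(s)=\log(1/\alpha)+\log\log_2(2n/s).$$

*Theorem 4:* For every image with values in $\Theta$, the estimate (5) satisfies, with probability at least $1-\alpha$,

$$H(\hat\theta,\theta(0))\le\min_U\left\{\Delta(U)+8000\sqrt{\frac{\lambda(\nu(U))}{\nu(U)}}\right\},\tag{11}$$

where the minimum is over all convex neighborhoods.

*Proof:* The expression in braces depends only on the pixels of $U$, so the minimum is attained at some nonrandom $U$. Let $F$ be its fan from Theorem 3. Let $a$ and $b$ be the smallest and largest values of the image on $U$.

*1) The intervals of $F$.* We claim that, with probability at least $1-\alpha$,

$$\mathcal E_T\cap[a,b]\ne\emptyset\quad\text{for all windows }T\text{ of }F.\tag{12}$$

For $k\ge1$, consider the windows with $n2^{-k}<N(T)\le n2^{1-k}$. All radii $\tau\le1/2$ give the pixel set $\{0\}$, and we count them as the single radius $1/2$. Part (a) of the Lemma gives $9\tau^2>n2^{-k}\ge D^22^{-k-1}$. Since $\tau\le D$, at most $\lceil\log_23+(k+1)/2\rceil\le3k$ radii occur.

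Windows with the same radius that open from the same rib in the same sense are nested. So the windows under consideration form at most $24k$ nested families. Their critical values are at least $2\log(80k^3/\alpha)$. By Theorem 1, (12) fails with probability at most

$$\sum_{k\ge1}24k\cdot\frac{2\alpha}{80k^3}=\frac{\pi^2}{10}\,\alpha<\alpha.$$

No control of the noise on other fans will be needed.

*2) Distance to $[a,b]$.* Assume (12). Then $\ell_F\le b$. If $\hat\theta>b$, we have $\ell_F\le b<\hat\theta\le\bar\theta_F$, and so $H(\hat\theta,b)\le d(\omega(F))$.

If $\hat\theta<a$, write $\hat\theta=\bar\theta_{F'}$ and take the common window $T$ of $F$ and $F'$ from Theorem 2. The left endpoint of $\mathcal E_T$ is at most $\ell_{F'}$, because $T$ is a window of $F'$. Its right endpoint is at least $a$, by (12). Hence

$$d(\omega(F'))<H(\ell_{F'},a)\le d(N(T)),$$

where the first inequality holds because $a>\bar\theta_{F'}$. Since $d$ decreases, $N(T)<\omega(F')$. Theorem 2 then forces $N(T)\ge\omega(F)$. As $\ell_{F'}\le\hat\theta<a$, we obtain

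$$H(\hat\theta,a)\le H(\ell_{F'},a)\le d(\omega(F)).$$

*3) Conclusion.* Every point of $[a,b]$ is within $\Delta(U)$ of $\theta(0)$. Thus $H(\hat\theta,\theta(0))\le\Delta(U)+d(10^{-6}\nu)$, where $\nu=\nu(U)$. We have $\log_2(2\cdot10^6n/\nu)\le21\log_2(2n/\nu)$. Together with $\alpha\le1/8$, this gives $\mathfrak z(10^{-6}\nu)\le16\lambda(\nu)$, and (11) follows. ∎

The bias enters (11) with constant one. Since $H^2\le2$, the choice $\alpha=1/(8n)$ also bounds $\mathbf EH^2(\hat\theta,\theta(0))$ by an absolute constant times $\min_U\{\Delta^2(U)+\log(n)/\nu(U)\}$.

### C. Lower Bounds

For $\theta_0,\theta_1\in\Theta$, put $\kappa=\mathbf E_{\theta_0}\{p(Y,\theta_1)/p(Y,\theta_0)\}^2$. As $\theta_1\to\theta_0$, both $\log\kappa$ and $4H^2(\theta_0,\theta_1)$ are equivalent to $(\theta_1-\theta_0)^2$ times the Fisher information. Hence there is $\epsilon_0\in(0,1/30]$, depending only on the family and on $\Theta$, such that for each $0<\epsilon\le\epsilon_0$ some pair satisfies

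$$H(\theta_0,\theta_1)=3\epsilon,\qquad\log\kappa\le45\epsilon^2.\tag{13}$$

*Theorem 5:* Let $0<\epsilon\le\epsilon_0$, and consider any estimate.

(i) If it has accuracy $\epsilon$ on two subsets $U,V$ of $\mathbb D$ that contain the origin, convex or not, then

$$\epsilon^2\ge\frac{\log(1/\alpha)}{54\,N(U\cap V)}.$$

In particular, accuracy $\epsilon$ on $U$, $-U$ and $RU$ requires $\epsilon^2\ge\log(1/\alpha)/(54\,\nu(U))$.

(ii) Let $1\le s\le n$. If it has accuracy $\epsilon$ on every convex neighborhood with $\nu(U)\ge s$, then

$$\epsilon^2\ge\frac{\lambda(s)}{2100\,s}.$$

*Proof:* Take the pair from (13).

(i) Let the first image equal $\theta_0$ on $U$ and $\theta_1$ elsewhere. Obtain the second by changing the value to $\theta_1$ on $U\cap V$. The first is constant on $U$, the second is constant on $V$, and their values at the origin are $3\epsilon$ apart. So the estimate yields a test between them with both error probabilities at most $\alpha$.

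The sum of the errors of any test is at least half the squared Hellinger affinity. With $N=N(U\cap V)$, this gives

$$4\alpha\ge(1-9\epsilon^2/2)^{2N}\ge e^{-18N\epsilon^2}.$$

It remains to use $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$.

(ii) By the Lemma, the centered disc of radius $\min\{D,2\sqrt{s/\pi}\}$ has effective size between $s$ and $12s$. Part (i) gives

$$648\,s\epsilon^2\ge\log(1/\alpha).\tag{14}$$

For the iterated logarithm we use a mixture of alternatives, as in adaptive testing [15]. Here the alternatives have different eccentricities. Let $m=\lfloor\log_2(D/\sqrt s)\rfloor-2$, and suppose first that $m\ge1$. For $j=1,\dots,m$, put $L_j=2^{j+1}\sqrt s\le D/2$ and

$$V_j=\{|u|\le L_j,\ -L_j\le v\le s/L_j\}\subset\mathbb D.$$

The set $V_j\cap(-V_j)$ has area $4s$, and $V_j\cap RV_j$ contains a square of side $L_j$. By parts (b) and (c) of the Lemma, $\nu(V_j)\ge s$. The same holds for $U=-V_m$.

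The sets $A_j=U\cap V_j$ lie in $\{|u|\le L_j,\ |v|\le s/L_j\}$. By part (d),

$$N(A_j\cap A_k)\le1+12s\,2^{-|j-k|}.$$

Let $\mathbf P_0$ be the law under the image equal to $\theta_0$ on $U$ and to $\theta_1$ elsewhere. Let $\mathbf P_j$ be the law after the value on $A_j$ is changed to $\theta_1$, and put $\bar{\mathbf P}=m^{-1}\sum_{j=1}^m\mathbf P_j$. As in (i), the estimate separates $\mathbf P_0$ from $\bar{\mathbf P}$ with both errors at most $1/8$. Their total variation distance is therefore at least $3/4$, and $\chi^2(\bar{\mathbf P},\mathbf P_0)\ge9/4$.

Put $w=540s\epsilon^2$. By independence and (13),

$$\frac{13}4\le1+\chi^2(\bar{\mathbf P},\mathbf P_0)=\frac1{m^2}\sum_{j,k}\kappa^{N(A_j\cap A_k)}\le\frac{e^{1/20}}{m^2}\sum_{j,k}\exp\big(w2^{-|j-k|}\big).$$

For $0\le y\le1$ we have $e^{wy}\le1+y(e^w-1)$, and $\sum_k2^{-|j-k|}\le3$. So the right-hand side is at most $e^{1/20}\{1+3(e^w-1)/m\}$. It follows that $e^w\ge1+2m/3$.

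Write $l=\log_2(2n/s)$. Since $n\le9D^2$, we have $m\ge l/2-6$. If $l\ge18$, then $m\ge1$ and $e^w\ge l/6$. Hence in all cases

$$540\,s\epsilon^2\ge\log l-\log18.\tag{15}$$

Since $\log18\le1.4\log(1/\alpha)$, (14) and (15) give $\lambda(s)\le(2.4\cdot648+540)s\epsilon^2\le2100\,s\epsilon^2$. ∎

The function $\lambda(s)/s$ decreases. Therefore, by Theorems 4 and 5, the best possible accuracy $\epsilon^*(s)$ on the class $\{\nu(U)\ge s\}$ satisfies

$$\min\left\{\epsilon_0,\ \frac1{46}\sqrt{\frac{\lambda(s)}s}\right\}\le\epsilon^*(s)\le8000\sqrt{\frac{\lambda(s)}s},\qquad1\le s\le n.$$

The estimate (5) attains the upper bound for all $s$ at once.

If in addition $\alpha\le1/\log_2(2n)$, then $\lambda(\nu(U))\le2\log(1/\alpha)$. Part (i) then matches (11) for each individual neighborhood, in the range of errors below $\epsilon_0$. At such confidence levels, being told $U$ up to a rotation of the grid improves the guaranteed accuracy by at most a constant factor.

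### D. The Role of Convexity and of the Dimension

Inequality (8) fails for star-shaped sets. Let $U$ consist of the two grid axes and $V$ of the two diagonals, both cut to $\mathbb D$. Each set is invariant under $R$, so both values of (1) are of order $D$. Yet $N(U\cap V)=1$.

It also fails for convex sets in three dimensions, even if the minimum in (1) is taken over all 48 symmetries of the grid. Let $U=[-k,k]^3$ for an integer $k\ge1$. Let $V$ be a disc centered at the origin in the plane

$$z_1+(2k+1)z_2+(2k+1)^2z_3=0.$$

The cube is invariant under all the symmetries. Two rational planes through the origin share a rational line. So, if its radius is large enough, $V$ shares at least $(2k+1)^3$ lattice points with each of its images. On the other hand, expansions in base $2k+1$ with digits in $[-k,k]$ are unique, which gives $N(U\cap V)=1$.

The proof of Theorem 5(i) does not use the dimension. In both examples, therefore, no estimate has accuracy tending to zero on both sets, although their overlaps with their own copies grow without bound.

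## VI. Conclusion

For an unknown convex neighborhood in the plane, the effective sample size is the overlap of the neighborhood with its half turn or its quarter turn, whichever is smaller. A min–max of FLL intervals on sectors attains it for all such neighborhoods. For errors below a model-dependent constant, the resulting accuracy is minimax up to absolute constants on every class $\{\nu(U)\ge s\}$, including its dependence on the confidence level and the image size.

The constants have not been optimized, and we make no claim about numerical performance. Optimality is proved at a prescribed confidence level. We have not determined whether the factor $\log n$ in the bound for the expected loss is needed for each shape.
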